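\documentclass[reprint,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ran}{\rangle}
\newcommand{\lan}{\langle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Coherence column by column: An elementary proof of the
$\ell_1$-norm bound on distillable coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Rana, Parashar, Winter, and Lewenstein proved that the distillable coherence
$C_r$, the robustness $C_R$, and the $\ell_1$-norm coherence $C_{\ell_1}$ of any
finite-dimensional state obey $C_r\leq\log_2(1+C_R)\leq\log_2(1+C_{\ell_1})$.
We derive this in a few lines from scalar inequalities and the spectral
theorem, with no use of operator monotonicity, semidefinite duality, or
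entanglement theory. The key step bounds $C_r$ through the lengths of the
columns of the density matrix. The same step proves the conjectured inequality
$C_r\leq C_{\ell_1}$, with $C_r$ in bits, for all finite-dimensional states, and
determines its equality cases. We also obtain the known tightest bounds for pure
states by a short counting argument.
\end{abstract}

\maketitle

\section{Introduction}
Interference is possible because a quantum system can occupy several
distinguishable configurations in superposition. The resource theory of
coherence \cite{BCP,WY} measures how much superposition a state contains
relative to a fixed basis $\{|i\ran\}$. Some of its measures have a direct
operational meaning, while others can be read off the density matrix, and
inequalities between the two kinds let us estimate the former from the latter.

Three measures concern us here: the $\ell_1$-norm coherence and the relative
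entropy of coherence \cite{BCP}, and the robustness of coherence
\cite{Napoli,Piani}. For a state $\rho$ with diagonal entries $p_i=\rho_{ii}$
and eigenvalues $\lambda_k$, they are
\begin{align}
C_{\ell_1}(\rho)&=\sum_{i\neq j}|\rho_{ij}|,\nonumber\\
C_r(\rho)&=H(p)-H(\lambda),\label{Eq:defs}\\
C_R(\rho)&=\min_{\tau}\{s\geq0\mid\rho\leq(1+s)\tau\},\nonumber
\end{align}
where $H$ is the Shannon entropy in bits and $\tau$ runs over diagonal states.
The quantity $C_r$ equals the distillable coherence \cite{WY}. All dimensions
are finite. If some $p_i$ vanishes, so do the $i$th row and column of $\rho$,
and deleting them changes none of the three measures. We therefore assume
$p_i>0$ throughout.

The main theorem of Rana, Parashar, Winter, and Lewenstein
\cite[Theorem~7]{RPWL} states that
\begin{equation}\label{Eq:main}
C_r(\rho)\leq\log_2[1+C_R(\rho)]\leq\log_2[1+C_{\ell_1}(\rho)].
\end{equation}
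Their proof is brief, but it rests on two theorems: operator monotonicity of the
logarithm for the first inequality, and strong duality of semidefinite
programming for the second, which goes back to Refs.~\cite{Napoli,Piani}. For
the outer inequality they offer two more routes, one through the hashing
inequality and logarithmic negativity, the other through sandwiched R\'enyi
relative entropies. Zhu, Hayashi, and Chen \cite{ZHC} later recovered the result
within a general theory of R\'enyi coherence measures.

Equation~\eqref{Eq:main} implies $C_r\leq C_{\ell_1}/\ln2$. It was conjectured
in Ref.~\cite[Conjecture~7]{RPL} that the factor $1/\ln 2$ can be removed. This
was shown for qubits and pure states \cite{RPL,Chen}, and for some further
classes, including all states with $C_{\ell_1}\geq1$ \cite{RPWL}. We are not
aware of an earlier proof for all states.

Here we prove Eq.~\eqref{Eq:main} using only the spectral theorem, concavity of
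the scalar logarithm, and nonnegativity of squares. The idea is to apply
Jensen's inequality to each column of $\rho$ separately. This retains enough
information to prove the conjecture as well. We proceed from qubits to pure
states and then to arbitrary states. A reader interested only in
Eq.~\eqref{Eq:main} can go directly to Proposition~\ref{Prop:column} and
Theorem~\ref{Thm:main}, which use nothing from the two preceding sections.

\section{Qubit case}
A positive $2\times2$ matrix with diagonal entries $p,q$ and off-diagonal
modulus $c$ satisfies $c^2\leq pq$, and its $\ell_1$-norm coherence is $2c$.
The conjecture will reduce to the following statement about such matrices.

\begin{proposition}\label{Prop:qubit}
If $p,q>0$ and $0\leq c\leq\sqrt{pq}$, then
\begin{equation}\label{Eq:qubit}
p\log_2\left(1+\frac{c^2}{p^2}\right)
+q\log_2\left(1+\frac{c^2}{q^2}\right)\leq2c.
\end{equation}
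Equality holds iff $c=0$ or $p=q=c$.
\end{proposition}

The proof is one-variable calculus; see Appendix~\ref{App:qubit}. For a pure
qubit, $q=1-p$ and $c^2=pq$, and Eq.~\eqref{Eq:qubit} becomes the classical
bound $H_2(p)\leq2\sqrt{p(1-p)}$ on the binary entropy \cite{Lin}.

\section{Pure states}
If the nonzero amplitudes of $|\psi\ran$ have moduli $x_1,\dots,x_d$, then
\[
1+C_{\ell_1}=\Big(\sum_ix_i\Big)^2,\qquad C_r=-\sum_ix_i^2\log_2x_i^2 .
\]
The extreme values of $C_r$ at fixed $C_{\ell_1}$ were found in
Ref.~\cite[Theorem~5]{RPWL} by Lagrange multipliers and a comparison of the
stationary points. The same extremal distributions appear in the classical
problem of comparing two entropies \cite{HT,BS,Harremoes,SI}.

\begin{theorem}[Ref.~\cite{RPWL}]\label{Thm:pure}
Let $|\psi\ran$ have $d$ nonzero amplitudes and $C_{\ell_1}(|\psi\ran)=b>0$.
Put $n=\lceil b\rceil+1$ and
\begin{align*}
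\sqrt\alpha&=\frac{\sqrt{1+b}+\sqrt{(d-1)(d-1-b)}}{d},\\
\sqrt\beta&=\frac{\sqrt{1+b}-\sqrt{(n-1)(n-1-b)}}{n}.
\end{align*}
Then
\begin{align}
H_2(\alpha)&+(1-\alpha)\log_2(d-1)\leq C_r(|\psi\ran)\nonumber\\
&\leq H_2(\beta)+(1-\beta)\log_2(n-1).\label{Eq:pure}
\end{align}
The lower bound is attained iff the nonzero diagonal entries consist of $\alpha$
and $d-1$ equal numbers, and the upper bound iff they consist of $\beta$ and
$n-1$ equal numbers.
\end{theorem}

Appendix~\ref{App:pure} gives a proof without any optimization. It counts the
amplitudes above a threshold and compares this count with that of the claimed
extremal state. One observation then gives both bounds and both equality cases.

\section{Arbitrary states}
For mixed states the obstacle is that $C_r$ involves the eigenvalues. We trade
them for the Euclidean lengths of the columns of $\rho$,
\[
r_i:=\big\|\rho|i\ran\big\|,\qquad
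r_i^2=\lan i|\rho^2|i\ran=\sum_j|\rho_{ij}|^2 .
\]
Note that $r_i\geq p_i>0$.

\begin{proposition}\label{Prop:column}
Every state $\rho$ satisfies
\begin{equation}\label{Eq:column}
C_r(\rho)\leq2\sum_ip_i\log_2\frac{r_i}{p_i}.
\end{equation}
\end{proposition}

\noindent Proof: Let $\rho=\sum_k\lambda_k|v_k\ran\lan v_k|$ be a spectral
decomposition with all $\lambda_k>0$, and put
$w_{ik}=\lambda_k|\lan i|v_k\ran|^2$. Then $\sum_iw_{ik}=\lambda_k$,
$\sum_kw_{ik}=p_i$, and $\sum_kw_{ik}\lambda_k=r_i^2$. Concavity of the
logarithm, used for each $i$ with the weights $w_{ik}/p_i$, gives
\[
-H(\lambda)=\sum_i\sum_kw_{ik}\log_2\lambda_k
\leq\sum_ip_i\log_2\frac{r_i^2}{p_i}.
\]
Now add $H(p)$ to both sides.\qed

\begin{theorem}\label{Thm:main}
Every state $\rho$ satisfies, with $m=\sum_ir_i$,
\begin{equation}\label{Eq:chain}
2^{C_r(\rho)}\leq m^2\leq1+C_R(\rho)\leq1+C_{\ell_1}(\rho).
\end{equation}
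In particular, Eq.~\eqref{Eq:main} holds.
\end{theorem}

\noindent Proof: By concavity of the logarithm, the right side of
Eq.~\eqref{Eq:column} is at most $2\log_2m$. This is the first inequality.

For the second, let $A$ be $\rho$ with its columns normalized,
$A|i\ran=\rho|i\ran/r_i$. Then $\tr[\rho A]=m$, and $A^\dagger A\geq0$ has unit
diagonal. If $\rho\leq(1+s)\tau$ with $\tau$ a diagonal state, expanding
$\tr[\rho(A-m)^\dagger(A-m)]\geq0$ gives
\[
m^2\leq\tr[\rho A^\dagger A]\leq(1+s)\tr[\tau A^\dagger A]=1+s.
\]

For the third, let $D$ be diagonal with $D_{ii}=\sum_j|\rho_{ij}|$. For every
vector $z$,
\[
\lan z|\rho|z\ran\leq\sum_{i,j}|\rho_{ij}|\,\frac{|z_i|^2+|z_j|^2}{2}
=\lan z|D|z\ran .
\]
Thus $\rho\leq D$, and so $1+C_R\leq\tr D=1+C_{\ell_1}$.\qed

\medskip
Several ingredients of this proof are known. The weights $w_{ik}$ form one of
the distributions of Nussbaum and Szko{\l}a \cite{NS}, and the last step is the
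usual diagonal-dominance argument \cite{HJ}. The quantity $2\log_2m$ is the
R\'enyi relative entropy of coherence of order two (in Petz's version), whose
closed form comes from Refs.~\cite{Rastegin,CG}. The order relations between
such measures and the robustness are studied in Ref.~\cite{ZHC}, the work
closest to ours. Accordingly, what we offer in Theorem~\ref{Thm:main} is the
direct proof; we do not claim the inequalities as new.

Since Eq.~\eqref{Eq:column} keeps the columns apart, we can split it further
into contributions from individual entries. This settles the conjecture of
Ref.~\cite{RPL}.

\begin{theorem}\label{Thm:linear}
Every state $\rho$ satisfies
\begin{equation}\label{Eq:linear}
C_r(\rho)\leq C_{\ell_1}(\rho).
\end{equation}
Equality holds iff, after a permutation of the basis, $\rho$ is a direct sum of
$1\times1$ blocks and positive multiples of maximally coherent qubit states.
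\end{theorem}

\noindent Proof: For $t_j\geq0$ we have $1+\sum_jt_j\leq\prod_j(1+t_j)$. Hence,
by Proposition~\ref{Prop:column},
\begin{align*}
C_r(\rho)&\leq\sum_ip_i\log_2\Big(1+\sum_{j\neq i}\frac{|\rho_{ij}|^2}{p_i^2}\Big)\\
&\leq\sum_{i\neq j}p_i\log_2\Big(1+\frac{|\rho_{ij}|^2}{p_i^2}\Big)
\leq\sum_{i<j}2|\rho_{ij}| .
\end{align*}
The last step pairs the terms $(i,j)$ and $(j,i)$ and uses
Proposition~\ref{Prop:qubit}, which applies because $|\rho_{ij}|^2\leq p_ip_j$.

Suppose that equality holds. By the second step, each row has at most one
nonzero off-diagonal entry. By the third, each such entry obeys
$|\rho_{ij}|=p_i=p_j$. This is the stated form. Conversely, a Hermitian
$2\times2$ block with diagonal entries $c,c$ and off-diagonal modulus $c$ has
eigenvalues $2c$ and $0$, so it contributes $2c$ to both $C_r$ and
$C_{\ell_1}$. A $1\times1$ block contributes to neither.\qed

\section{Relevance}
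Theorems~\ref{Thm:main} and \ref{Thm:linear} together give
\[
C_r\leq\min\{C_{\ell_1},\,\log_2(1+C_{\ell_1})\}.
\]
The linear bound is the smaller one for $0<C_{\ell_1}<1$, and it is attained at
every such value in any dimension $d\geq3$ \cite[Proposition~8]{RPWL}. It is
therefore the best possible bound on distillable coherence in terms of
$C_{\ell_1}$ alone in that range. When the individual entries are known,
Eq.~\eqref{Eq:column} is at least as strong as both bounds and still needs no
diagonalization. It is exact for pure states, where $r_i^2=p_i$.

\section{Discussion and conclusion}
The operator inequality $\rho\leq(1+s)\tau$ that defines the robustness never
has to pass through a logarithm. Once Jensen's inequality has replaced the
spectrum by the column lengths, it suffices to test that inequality against the
single explicit matrix $A^\dagger A$. Likewise, the explicit matrix $D$ takes
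the place of the dual semidefinite program. The resulting proof of
Eq.~\eqref{Eq:main} is about as long as the original one, but it is complete
without the two theorems that the original quotes. Its first step also lowers
the constant in the linear bound from $1/\ln2$ to the optimal value $1$.

We have not determined the largest value of $C_r$ over all mixed states with a
given noninteger $C_{\ell_1}>1$.

\appendix

\section{Proof of Proposition~\ref{Prop:qubit}}\label{App:qubit}
The case $c=0$ is clear. Otherwise, by homogeneity and symmetry, take $c=1$ and
$p\geq q$, so that $pq\geq1$. With $\phi(x)=x\ln(1+x^{-2})$, we must show
$\phi(p)+\phi(q)\leq2\phi(1)$, with equality only for $p=q=1$. For $x\geq1$,
\[
\phi'(x)=\ln(1+x^{-2})-\frac{2}{1+x^2}<\frac1{x^2}-\frac{2}{1+x^2}\leq0 .
\]
This settles the case $q\geq1$.

If $q<1$, then $p\geq1/q>1$, so $\phi(p)+\phi(q)\leq h(1/q)$, where
$h(x)=\phi(x)+\phi(1/x)$. Differentiation gives
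\begin{align*}
x^2h'(x)&=x^2\ln(1+x^{-2})-\ln(1+x^2),\\
\big[x^2h'(x)\big]'&=2x\,\phi'(x).
\end{align*}
Thus $x^2h'(x)$ vanishes at $x=1$ and is negative for $x>1$. Hence
$h(1/q)<h(1)=2\phi(1)$.\qed

\section{Proof of Theorem~\ref{Thm:pure}}\label{App:pure}
Call a vector $x$ with positive entries, of any length, \emph{admissible} if
$\sum_ix_i=\sqrt{1+b}$ and $\sum_ix_i^2=1$. Put
\[
E(x)=\sum_iF(x_i),\qquad F(t)=-t^2\log_2t^2,
\]
and let $N_x(t)=\#\{i: x_i>t\}$ for $t\in[0,1]$. We use the following instance
of the sign-change criterion of Karlin and Novikoff \cite{KN}, and include its
proof.

\smallskip
\emph{Claim. Let $x,y$ be admissible. Suppose that $N_x\leq N_y$ on an interval
$J\subseteq[0,1]$, possibly empty, and $N_x\geq N_y$ off $J$. Then
$E(x)\leq E(y)$, with equality iff $x$ is a permutation of $y$.}
\smallskip

Let $G=N_x-N_y$. Every $f\in C^1[0,1]$ with $f(0)=0$ satisfies
\[
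\sum_if(x_i)-\sum_if(y_i)=\int_0^1f'G\,dt .
\]
Taking $f=t$ and $f=t^2$ shows that $\int LG=0$ for all affine $L$. If $J$ has
length zero, then $G\geq0$ almost everywhere and $\int G=0$, so $G=0$ almost
everywhere. Otherwise let $L$ agree with $F'$ at the endpoints of $J$. As
$F'(t)=-(4t\ln t+2t)/\ln2$ is strictly concave, $F'-L$ is positive in the
interior of $J$ and negative outside its closure. Therefore
\[
E(x)-E(y)=\int_0^1(F'-L)\,G\,dt\leq0,
\]
with equality iff $G=0$ almost everywhere. The last condition says that $x$ is a
permutation of $y$, and the claim follows.

Now let $x$ list the moduli of the nonzero amplitudes of $|\psi\ran$. It is
admissible, $E(x)=C_r(|\psi\ran)$, and $d\geq1+b$ by the Cauchy--Schwarz
inequality. For an integer $k\geq1+b$, put $\eta=\sqrt{(k-1-b)/(k-1)}$, and let
$y^{\pm}(k)$ have
\begin{align*}
&\text{one entry }\ \big[\sqrt{1+b}\pm(k-1)\eta\big]/k,\\
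&k-1\text{ entries }\ \big[\sqrt{1+b}\mp\eta\big]/k .
\end{align*}
These entries sum to $\sqrt{1+b}$, and their squares sum to
$[1+b+(k-1)\eta^2]/k=1$. The entries of $y^+(d)$ are positive because $b>0$, and
those of $y^-(n)$ because $b>n-2$. So both vectors are admissible. Their single
entries are $\sqrt\alpha$ and $\sqrt\beta$, and their values of $E$ are the lower
and upper bounds in Eq.~\eqref{Eq:pure}.

\emph{Upper bound.} Let $y=y^-(n)$, whose repeated entry $v$ is its largest. As
$N_x$ is nonincreasing,
\[
J=\{t<v: N_x(t)\leq n-1\}
\]
is an interval. On $J$ we have $N_x\leq n-1\leq N_y$. Off $J$, either $N_y=0$ or
$N_x\geq n\geq N_y$. The claim gives $E(x)\leq E(y)$ and the equality case.

\emph{Lower bound.} Let $y=y^+(d)$, whose repeated entry $u$ is its smallest,
and take the interval
\[
J=\{t\geq u: N_x(t)\geq1\}.
\]
On $J$ we have $N_y\leq1\leq N_x$. Off $J$, either $N_y=d\geq N_x$ or $N_x=0$.
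The claim, with $x$ and $y$ exchanged, gives $E(y)\leq E(x)$ and the equality
case.\qed

\end{document}
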